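# Proximal Smoothness and the Local Rigidity of Generic C² Surfaces

Claude

*Autonomous unpublished manuscript*

A closed subset of a real Hilbert space is *proximally smooth* if its distance function is continuously differentiable on a tube around it. We ask how much of such a set is determined by the lengths of its curves. It is proven that a generic compact $C^2$ surface in $R^3$, in the sense of Baire category for the $C^2$ topology, is determined completely, and even locally. Every length preserving homeomorphism of a connected open piece of the surface onto a relatively open part of a proximally smooth subset of $R^3$ comes from a Euclidean motion. Nothing is assumed about genus or curvature. Among $C^2$ immersions into the same space, the same local rigidity holds for a generic $C^2$ immersion of a compact $n$–manifold in $R^N$, provided that $n\ge2$ and $n<N<n(n+3)/2$. For $n\ge2$ and any $N>n$, a generic $C^2$ immersion is the least curved of its $C^2$ isometric copies in Hilbert space, and no isometric copy has a larger local radius of proximal smoothness.

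*Keywords:* proximal smoothness, positive reach, isometric immersion, rigidity, Gauss equation, Baire category.

*2020 Mathematics Subject Classification:* 53C24, 53A05, 49J52.

## 1. Introduction

Clarke, Stern and Wolenski [5] characterized the closed subsets $X$ of a Hilbert space whose distance function is $C^1$ on a tube of radius $r$. In finite dimensions these are Federer's sets of positive reach [8], and the closed manifolds among them are exactly the $C^{1,1}$ submanifolds (see [13]). The characterizations in [5] all view $X$ from the outside, through closest points and proximal normals. However, the Lipschitz estimate for the metric projection obtained there also controls the lengths of curves in $X$. This raises two questions. Do these lengths detect the radius $r$? Do they determine the set itself?

For surfaces in $R^3$ the second question is the classical rigidity problem; see Spivak [20] and Sabitov [19]. Closed convex surfaces are determined by their metrics among convex surfaces (Cohn-Vossen, Pogorelov [18]). Gluck [9] proved that almost all triangulated spheres are rigid, although Connelly [6] found a flexible one. In the class $C^1$ there is no rigidity at all (Nash [15], Kuiper [12]).

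The classical rigidity theorems for surfaces are global, and for a good reason: an analytic surface can be bent near any point which is not planar [19, 20]. Efimov [7] discovered analytic surfaces which cannot be bent analytically near a planar point of high order. For dimension $n\ge3$ and low codimension, local rigidity follows from the algebra of the Gauss equation (Allendoerfer [1], Berger, Bryant and Griffiths [2]). That approach does not reach the range $N>n(n+1)/2$, where the equations of isometric immersion are underdetermined.

We shall see that at the regularity of proximally smooth sets, local rigidity is the rule. Below, $n\ge 2$, and "generic" always refers to Baire category in the $C^2$ topology.

- Every connected open piece of a generic $C^2$ surface in $R^3$ is determined by its metric among $C^{1,1}$ surfaces in $R^3$, and hence among open pieces of proximally smooth subsets of $R^3$ (Theorem 5.3). In particular, generic closed $C^2$ surfaces of every genus are rigid.
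- For $n<N<n(n+3)/2$, every connected open piece of a generic $C^2$ immersion of an $n$–manifold in $R^N$ is determined by its metric among $C^2$ immersions in $R^N$ (Theorem 6.2). This includes surfaces in $R^4$.
- In every codimension, the local radius of proximal smoothness of a generic $C^2$ immersion is the largest that its metric permits in any Hilbert space (Corollary 4.2).

We know of no earlier example of a $C^2$ surface all of whose connected open pieces are rigid. Our results do not decide whether every smooth closed surface is rigid, and they say nothing about genericity in the $C^\infty$ topology. A consequence for smooth surfaces is given in Corollary 5.4.

The general strategy is to maximize a convex function of a derivative and then insert a pattern at a finer scale. It comes from the work of Burago and Kleiner [3] and McMullen [14] on Jacobians of Lipschitz maps. The closest recent work on isometric immersions concerns existence rather than uniqueness. Kapovitch and Lytchak [11, Problem 1.10] asked whether manifolds of bounded curvature can be realized as $C^{1,1}$ submanifolds, and Cheng [4] constructed manifolds of bounded curvature with no Euclidean isometric immersion of bounded mean curvature. The main additional ingredient here is the estimate of Lemma 3.1.

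The article is organized as follows. Section 2 contains background, including the passage from proximally smooth sets to $C^{1,1}$ maps. Section 3 contains the general results on which all the theorems rest. Curvatures are compared in section 4. Surfaces in $R^3$ are treated in section 5, and higher dimensions and codimensions in section 6.

An informal picture may help; it is not used in the proofs. Let $u$ and $v$ be isometric surfaces, fix a direction $\tau$, and consider $q=|u_{\tau\tau}|^2-|v_{\tau\tau}|^2$. If the surfaces have different shapes, a small wrinkle in $v$ forces a wrinkle in $u$ which raises $q$ somewhere. To repeat this indefinitely while keeping $v$ nearly fixed in $C^2$, we must restore $D^2v$ at that place without losing the gain. Wrinkles whose crests make a small angle $t$ with $\tau$ change $v_{\tau\tau}$ by an amount of order $t^2$. By the Gauss equation they cost only $O(t^3)$ in $q$. About $t^{-2}$ nested wrinkles therefore restore $D^2v$ at a total cost of $O(t)$. Thus $q$ can be driven to infinity, and $u$ cannot have bounded curvature.

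## 2. Preliminaries

Throughout, $M$ is a compact smooth manifold of dimension $n\ge2$, possibly with boundary, and $N>n$. Open subsets of $M$ are taken in its interior. The immersions form an open subset of the Banach space $C^2(M,R^N)$. A property holds for a *generic* immersion if it fails only on a meager set.

Let $v$ be a $C^2$ immersion, $U\subseteq M$ an open set, and $H$ a real Hilbert space. A *copy* of $v$ on $U$ is a $C^1$ map $u:U\to H$ with locally Lipschitz derivative such that, in local coordinates,
$$\langle\partial_iu,\partial_ju\rangle=\langle\partial_iv,\partial_jv\rangle=:g_{ij}.$$
On a coordinate ball, the copy has *rank* $L$ if $Du$ is Lipschitz of rank $L$. A copy in $R^N$ is *trivial* if it is the composition of $v$ with a Euclidean motion; motions include reflections.

The Hessian $D^2u$ exists almost everywhere, and we write $u_{\alpha\beta}=D^2u(\alpha,\beta)$. The *second fundamental form* $II_u$ is the component of $D^2u$ normal to the range of $Du$. The *normal curvatures* of $u$ are the numbers $|II_u(\xi,\xi)|/|Du\,\xi|^2$.

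A vector valued symmetric bilinear form $Z$ is given its operator norm, and $Z_{\alpha\beta}$ means $Z(\alpha,\beta)$. For a symmetric matrix $A$ we put $Z(A)=\sum A_{ij}Z_{ij}$. With $|A|$ denoting the trace norm, one has $|Z(A)|\le|Z||A|$.

The first lemma is a standard weak form of the Gauss equation; see [17] for much lower regularity.

**Lemma 2.1.** *Let $u$ be a copy of $v$. Almost everywhere, the form*
$$T(\alpha,\beta,\gamma,\delta):=\langle u_{\alpha\beta},u_{\gamma\delta}\rangle-\langle v_{\alpha\beta},v_{\gamma\delta}\rangle$$
*is symmetric in all four arguments. It is unchanged if the Hessians are replaced by the second fundamental forms.*

**Proof.** Differentiating the metric gives $2\langle\partial_iu,u_{jl}\rangle=\partial_jg_{il}+\partial_lg_{ij}-\partial_ig_{jl}$, and likewise for $v$. So the tangential parts of the two Hessians have the same coefficients, which proves the second assertion. Mollification shows that, as distributions,
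$$\langle u_{ik},u_{jl}\rangle-\langle u_{il},u_{jk}\rangle=\partial_k\langle\partial_iu,u_{jl}\rangle-\partial_l\langle\partial_iu,u_{jk}\rangle .$$
The right side is the same for $v$. Hence $T$ is symmetric in its second and fourth arguments. Together with its evident symmetries, this proves the first assertion. □

Two maps are *congruent* if they give the same distances $|u(x)-u(y)|$. Since a copy has separable range, we may always take $H=\ell^2$ or $H=R^N$.

**Lemma 2.2.** *Let $B\subset R^n$ be a ball, let $v_k,v$ be immersions of $\bar B$ with $v_k\to v$ in $C^1$, and let $u_k$ be a copy of $v_k$ of rank $L$. After passing to a subsequence and to congruent maps (translates, if $H=R^N$), the $u_k$ converge in $C^1(\bar B)$ to a copy $u$ of $v$ of rank $L$. Moreover $D^2u_k\to D^2u$ weakly in $L^2$, and*
$$II_{u_k}-II_u=(D^2u_k-D^2u)^\perp+o(1)\tag{2.1}$$
*in $L^\infty$, where $\perp$ denotes the component normal to $u$.*

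**Proof.** Translate so that $u_k$ vanishes at the center, and let $(x_j)$ be dense in $B$. If $H=\ell^2$, the Gram–Schmidt process lets us assume that $u_k(x_j)$ lies in the span of the first $j$ basis vectors. In either case a subsequence converges at every $x_j$, and so uniformly, by equicontinuity. The $Du_k$ are equi-Lipschitz, so they also converge uniformly. The Hessians therefore converge weakly, and the normal projections converge uniformly in operator norm. □

In particular, bounds such as $|II_u(A)|\le c$ pass to the limit. By the divergence theorem, the mean values $(D^2u_k)_B$ over $B$ converge in norm.

We next recall two facts from [5, Theorems 4.1 and 4.8]. A closed set $X\subseteq H$ is proximally smooth of radius $r$ if and only if points at distance less than $r$ from $X$ have closest points in $X$, and every proximal normal $\nu$ at any $p\in X$ satisfies
$$\langle\nu,p'-p\rangle\le\frac{|\nu|}{2r}|p'-p|^2\quad\forall p'\in X.\tag{2.2}$$
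In that case, for $r'<r$, the metric projection is Lipschitz of rank $r/(r-r')$ on $\{d_X\le r'\}$.

Say that $u$ *realizes $v|_U$ in $X$* if $u$ is a homeomorphism of $U$ onto a relatively open subset of $X$, and $u\circ c$ and $v\circ c$ have equal length for every curve $c$ in $U$.

**Proposition 2.3.** *If $u$ realizes $v|_U$ in a proximally smooth set of radius $r$, then $u$ is a copy of $v$ whose normal curvatures are at most $1/r$ almost everywhere.*

**Proof.** We work near one point, in coordinates. Put $\ell=|u(x)-u(y)|$, and let $z=(1-\lambda)u(x)+\lambda u(y)$ with $0\le\lambda\le1$. Let $p$ be the closest point of $X$ to $z$, and $d=|z-p|\le\ell/2$. Apply (2.2) with $\nu=z-p$ at $p'=u(x)$ and at $p'=u(y)$, and average. This gives
$$d\le\frac{d^2+\lambda(1-\lambda)\ell^2}{2r}\le\frac{\ell^2}{4r}.$$
The projection of the segment $[u(x),u(y)]$ is therefore a curve in $u(U)$ of length at most $\ell/(1-\ell^2/4r^2)$. This length is at least $|v(x)-v(y)|$.

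Conversely, $\ell$ is at most the length of the image of $[x,y]$ under $v$, which is $|v(x)-v(y)|+O(|x-y|^3)$. Thus
$$|u(x)-u(y)|^2=|v(x)-v(y)|^2+O(|x-y|^4).\tag{2.3}$$
The parallelogram law now yields $|u(x+h)-2u(x)+u(x-h)|\le C|h|^2$. So for each unit vector $w\in H$, both $\langle u,w\rangle$ and its negative are lower–$C^2$, with a constant independent of $w$. Hence $u$ is $C^{1,1}$, and by (2.3) it is a copy.

Since $u(U)$ is open in $X$, every normal to $u$ is a proximal normal to $X$. Inequality (2.2) then bounds the normal curvatures wherever $Du$ is differentiable. □

Fix a countable atlas of the interior of $M$. A *basic ball* is a coordinate ball with rational center and radius whose closure lies in its chart. Restriction from $C^2(M,R^N)$ to $C^2(\bar B,R^N)$ is continuous, linear and onto, and hence open. So, given countably many nowhere dense sets of immersions of closed basic balls, a generic immersion of $M$ has no restriction in any of them.

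We shall also use Thom's transversality theorem [10], applied to the strata of a semialgebraic set.

**(T)** Let $\Sigma$ be a semialgebraic set of 3–jets of immersions, of codimension at least $c$. For a $C^\infty$–residual, and hence $C^2$–dense, set of smooth immersions $v$ of $\bar B$, the points of $B$ where the jet of $v$ lies in $\Sigma$ form a finite union of submanifolds of codimension at least $c$.

## 3. General results

In this section we fix a ball $B\subset R^n$, a unit vector $\tau$, a smooth immersion $v_0:\bar B\to R^N$, and positive numbers $\varepsilon,\varepsilon',L$. Let
$$\mathcal O:=\{v\in C^\infty(\bar B,R^N):\ \|v-v_0\|_{C^1}<\varepsilon',\ \ \max|D^2v-D^2v_0|<\varepsilon\},$$
where $\varepsilon'$ is small enough for all these maps to be immersions.

An *admissible family* assigns to each $v\in\mathcal O$ a nonempty set $\mathcal S(v)$ of copies of rank $L$, with the following property. If $v_k,v\in\mathcal O$, $v_k\to v$ in $C^1$, and $u_k\in\mathcal S(v_k)$, then the congruent maps in Lemma 2.2 belong to $\mathcal S(v_k)$, and their limit belongs to $\mathcal S(v)$.

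Fix such a family. For $u\in\mathcal S(v)$ and an open set $U\subseteq B$, put
$$q_u:=|u_{\tau\tau}|^2-|v_{\tau\tau}|^2,\qquad \mu(v,U):=\inf_{u\in\mathcal S(v)}\operatorname*{ess\,sup}_Uq_u,\qquad s:=\sup_{v\in\mathcal O}\mu(v,B),$$
with $\mu(v,\emptyset)=-\infty$. The number $s$ is finite.

Our first aim is to show that $s$ is nearly attained on a set where $D^2v$ is close to $D^2v_0$, so that there is room for a further perturbation. For a smooth field $S$ of $R^N$–valued symmetric forms on $\bar B$, and $\gamma>0$, let
$$U(v,S,\gamma):=\{x\in B:|D^2v-D^2v_0-S|<\gamma\},$$
$$m_\gamma(S):=\sup_{v\in\mathcal O}\mu(v,U(v,S,\gamma)),\qquad m(S):=\lim_{\gamma\downarrow0}m_\gamma(S).$$

All our perturbations are of one type. Given an open set $U\subseteq B$, choose $\varphi_k\in C_c^\infty(U)$ with $0\le\varphi_k\le1$ and $\|\varphi_k\|_{C^2}=o(k)$, such that $\varphi_k=1$ on any given compact subset of $U$ for large $k$. For $e\in R^n$ and smooth $z:\bar B\to R^N$, the maps $w_k=-k^{-2}\varphi_k\cos(k\,e\cdot x)\,z$ tend to $0$ in $C^1$, and
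$$D^2w_k=\varphi_k\cos(k\,e\cdot x)\,z\;e\otimes e+o(1)\quad\text{uniformly.}\tag{3.1}$$

For a uniformly bounded sequence of functions $f_k$, we write $\overline f$ for its weak limit in $L^2$, passing to subsequences as needed. This operation preserves inequalities and commutes with multiplication by fixed bounded functions. It also satisfies the Cauchy–Schwarz inequality almost everywhere.

**Lemma 3.1.** *There is a constant $C_1$, depending only on $L$, $v_0$ and $\varepsilon$, with the following property. If $1\le|e|\le2$, $|e\cdot\tau|\le t\le1$, and $|S|+|z||e|^2<\varepsilon$ on $\bar B$, then*
$$m(S+z\,e\otimes e)\ge m(S)-C_1t^3 .$$

**Proof.** Put $\theta=e\cdot\tau$, $\sigma=e/|e|^2$ and $\tau'=\tau-\theta\sigma$, so that $e\cdot\tau'=0$. Expand $q_u=T(\tau,\tau,\tau,\tau)$ in powers of $\theta$. By Lemma 2.1 the coefficient of $\theta^2$ may be written as $6T(\tau',\sigma,\tau',\sigma)$. Hence, for $v\in\mathcal O$ and $u\in\mathcal S(v)$,
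$$|q_u-Q(u)+Q(v)|\le\tfrac12C_1t^3,\qquad Q(u):=|u_{\tau'\tau'}+2\theta u_{\tau'\sigma}|^2+2\theta^2|u_{\tau'\sigma}|^2 .\tag{3.2}$$
The point is that $Q(u)$ is a convex function of $\partial_{\tau'}Du$ alone.

Let $S'=S+z\,e\otimes e$, and take $\gamma$ so small that $|S|+|z||e|^2+2\gamma<\varepsilon$. Let $v\in\mathcal O$ be such that $U=U(v,S,\gamma)$ is nonempty, and set $v_k=v+w_k$. By (3.1), $v_k\in\mathcal O$ for large $k$.

Choose a smooth $2\pi$–periodic function $\psi\ge0$ of mean $1$, supported where $(1-\cos)\max|z||e|^2<\gamma$. Put $\psi_k(x)=\psi(k\,e\cdot x)$. For compact $K\subset U$ and large $k$, formula (3.1) gives
$$K\cap\{\psi_k>0\}\subseteq U(v_k,S',3\gamma).$$
Choose $u_k\in\mathcal S(v_k)$ with $q_{u_k}\le m_{3\gamma}(S')+\gamma$ almost everywhere on $U(v_k,S',3\gamma)$. We may assume that $u_k\to u\in\mathcal S(v)$ in $C^1$.

Since $\psi_k$ is constant in the direction $\tau'$,
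$$\psi_k\,\partial_{\tau'}D(u_k-u)=\partial_{\tau'}\big(\psi_kD(u_k-u)\big)\to0\quad\text{weakly.}$$
Also $\psi_k\to1$ weakly. By the tangent inequality for a convex function, the weak limit of $\psi_kQ(u_k)$ is at least $Q(u)$. Furthermore $Q(v_k)\to Q(v)$ uniformly, by (3.1) and $e\cdot\tau'=0$.

Applying (3.2) to $u_k$ and to $u$, we obtain
$$q_u\le m_{3\gamma}(S')+\gamma+C_1t^3\quad\text{a.e. on }U.$$
The same bound then holds for $\mu(v,U)$, and so for $m_\gamma(S)$. Now let $\gamma\downarrow0$. □

**Proposition 3.2.** *For every $\eta>0$ there is $v\in\mathcal O$ such that the set $U=\{x\in B:|D^2v-D^2v_0|<\varepsilon/2\}$ satisfies $\mu(v,U)>s-\eta$.*

**Proof.** It suffices to show that $m(0)\ge s$. Take any $v\in\mathcal O$ and let $S=D^2v-D^2v_0$. Then $m(S)\ge\mu(v,B)$, and $\rho:=\varepsilon-\max|S|$ is positive.

Complete $f_1=\tau$ to an orthonormal basis. For $0<t\le1$, list the vectors
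$$f_i,\qquad f_i\pm tf_1\quad(i\ge2),\qquad f_i+f_j\quad(2\le i<j)$$
as $e_1,\dots,e_I$. Each satisfies $1\le|e_l|\le2$ and $|e_l\cdot\tau|\le t$. Since $n\ge2$, their tensor squares span the symmetric forms with coefficients $O(t^{-2})$. For example,
$$2t^2f_1^{\otimes2}=(f_2+tf_1)^{\otimes2}+(f_2-tf_1)^{\otimes2}-2f_2^{\otimes2}.$$
Thus $-S=\sum z_l\,e_l\otimes e_l$, where the $z_l$ are smooth, $\sum|z_l||e_l|^2\le C_2t^{-2}$, and $C_2$ is independent of $t$.

Let $p$ be the least integer exceeding $C_2/(\rho t^2)$. Starting from $S$, add the fields $p^{-1}z_l\,e_l\otimes e_l$ for $l=1,\dots,I$ in turn, and run through this cycle $p$ times. After $j$ cycles the field is $(1-j/p)S$. The norms of the terms added within one cycle sum to less than $\rho$. So Lemma 3.1 applies at every step, and
$$m(0)\ge m(S)-pIC_1t^3 .$$
Since $pt^3\to0$ as $t\downarrow0$, we get $m(0)\ge\mu(v,B)$. □

We now perturb such a nearly extremal $v$. Let $\zeta:\bar B\to R^N$ be smooth with $|\zeta|\le1$. Let $e_1,\dots,e_J$ now denote pairwise nonparallel vectors with $e_j\cdot\tau\ne0$, and let $0<a\le1$ satisfy $a\sum|e_j|^2<\varepsilon/2$. Take $v$ and $U$ from Proposition 3.2 with $\eta=a^3$, and put
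$$c_{j,k}:=\cos(k\,e_j\cdot x),\qquad v_k:=v-ak^{-2}\varphi_k\sum_jc_{j,k}\,\zeta .$$
For large $k$ we have $v_k\in\mathcal O$, so there is $u_k\in\mathcal S(v_k)$ with $q_{u_k}\le s+a^3$ almost everywhere. We may assume that $u_k\to u\in\mathcal S(v)$ in $C^1$. By the choice of $v$, the set
$$P:=\{x\in U:q_u(x)>s-a^3\}$$
has positive measure. Write
$$W=II_u,\qquad V=II_v,\qquad F_k=II_{u_k}-W,\qquad E_k=II_{v_k}-V.$$
Then $\overline F=\overline E=0$. With $\zeta^\perp$ the component of $\zeta$ normal to $v$, we have, locally uniformly on $U$,
$$E_k=a\sum_jc_{j,k}\,\zeta^\perp\,e_j\otimes e_j+o(1).\tag{3.3}$$

If $\alpha\perp e_j$, then $c_{j,k}\,\partial_\alpha D(u_k-u)=\partial_\alpha(c_{j,k}D(u_k-u))$ tends weakly to $0$. By (2.1), the symmetric form $\overline{c_jF}$ therefore vanishes whenever one argument is orthogonal to $e_j$. Hence there are fields $b_j$, normal to $u$, such that on $U$
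$$2\,\overline{c_jF}=a\,b_j\,e_j\otimes e_j,\qquad 2\,\overline{c_jE}=a\,\zeta^\perp e_j\otimes e_j.\tag{3.4}$$

Finally, for a unit vector $\alpha$, put
$$G(Z)=\langle Z_{\tau\tau},Z_{\alpha\alpha}\rangle-|Z_{\tau\alpha}|^2,\qquad \omega_\alpha=\Big(\overline{|F_{\alpha\alpha}|^2}\Big)^{1/2}.$$
Lemma 2.1 gives $G(W+F_k)=G(V+E_k)$ and $G(W)=G(V)$. Subtracting, and omitting the index $k$,
$$\begin{aligned}&\langle W_{\alpha\alpha},F_{\tau\tau}\rangle+\langle W_{\tau\tau},F_{\alpha\alpha}\rangle-2\langle W_{\tau\alpha},F_{\tau\alpha}\rangle+G(F)\\&\qquad=\langle V_{\alpha\alpha},E_{\tau\tau}\rangle+\langle V_{\tau\tau},E_{\alpha\alpha}\rangle-2\langle V_{\tau\alpha},E_{\tau\alpha}\rangle+G(E).\end{aligned}\tag{3.5}$$

**Proposition 3.3.** *The following hold almost everywhere on $P$, with $C$ depending only on $\tau,e_1,\dots,e_J$:*

(1) $\overline{|F_{\tau\tau}|^2}\le Ca^2$ *and* $\sum_j(|b_j|^2-|\zeta^\perp|^2)(e_j\cdot\tau)^4\le4a$.

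(2) $|\langle b_j,W_{\tau\tau}\rangle-\langle\zeta,V_{\tau\tau}\rangle|\le Ca$.

(3) *For a given unit vector $\alpha\perp e_j$,*
$$\overline{|F_{\tau\alpha}|^2}\le Ca\,\omega_\alpha,\qquad|\langle b_j,W_{\alpha\alpha}\rangle-\langle\zeta,V_{\alpha\alpha}\rangle|\le C(a+\omega_\alpha).$$

**Proof.** On $P$, the function
$$\Delta:=q_{u_k}-q_u=2\langle W_{\tau\tau},F_{\tau\tau}\rangle-2\langle V_{\tau\tau},E_{\tau\tau}\rangle+|F_{\tau\tau}|^2-|E_{\tau\tau}|^2\tag{3.6}$$
is at most $2a^3$. Note that $\overline{c_ic_j}=\delta_{ij}/2$. Taking weak limits gives
$$\overline{|F_{\tau\tau}|^2}\le\overline{|E_{\tau\tau}|^2}+2a^3=\frac{a^2}2|\zeta^\perp|^2\sum_j(e_j\cdot\tau)^4+2a^3 .$$
By Bessel's inequality and (3.4), the left side is at least $\frac{a^2}2\sum|b_j|^2(e_j\cdot\tau)^4$. This proves (1).

From $|\Delta|\le4a^3-\Delta$ we get $\overline{|\Delta|}\le4a^3+\overline{|E_{\tau\tau}|^2}\le Ca^2$. Multiply (3.6) by $c_{j,k}$ and pass to the limit. The linear terms contribute
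$$a(e_j\cdot\tau)^2\big(\langle b_j,W_{\tau\tau}\rangle-\langle\zeta,V_{\tau\tau}\rangle\big),$$
and all the other terms are $O(a^2)$. This proves (2).

By (3.3), $\overline{G(E)}=0$. The weak limit of (3.5) then gives $\overline{G(F)}=0$, that is,
$$\overline{|F_{\tau\alpha}|^2}=\overline{\langle F_{\tau\tau},F_{\alpha\alpha}\rangle}\le Ca\,\omega_\alpha .$$
Consequently $\overline{|G(F)|}\le Ca\,\omega_\alpha$, while $\overline{|G(E)|}\le Ca^2$. Multiply (3.5) by $2c_{j,k}$ and pass to the limit. Since $e_j\cdot\alpha=0$, only the first linear term on each side survives, and (3) follows. □

**Remark 3.4.** Admissible families will arise as follows. Suppose that each immersion in a set $\mathcal B$ has a copy of rank $L$ satisfying certain conditions, and that these conditions are preserved by the congruences and limits of Lemma 2.2. If $\mathcal B$ is dense in a nonempty open set, choose a smooth $v_0$ in that open set, and take $\varepsilon,\varepsilon'$ so small that $\mathcal O$ lies in it too. By Lemma 2.2, every $v\in\mathcal O$ has a copy of rank $L$ satisfying the conditions. These copies form an admissible family.

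## 4. Curvature and the radius of proximal smoothness

**Theorem 4.1.** *Let $n\ge2$ and $N>n$. For a generic $C^2$ immersion $v:M\to R^N$, the following hold for every open set $U$ and every copy $u$ of $v$ on $U$, in any Hilbert space:*

(1) *If the normal curvatures of $u$ are at most $\kappa$ almost everywhere, then those of $v$ are at most $\kappa$ on $U$.*

(2) *If $u$ is of class $C^2$, then $|II_v(A)|\le|II_u(A)|$ at every point of $U$, for every symmetric matrix $A$.*

**Proof.** Given $A\ne0$, choose $e$ with $e\cdot Ae\ne0$, and let $\tau=Ae/|Ae|$. Then $e\cdot\tau\ne0$, and the matrix $A-(Ae\otimes Ae)/(e\cdot Ae)$ annihilates $e$. Hence
$$A=\lambda_0\,\tau\otimes\tau+\sum_i\lambda_i\,\alpha_i\otimes\alpha_i\tag{4.1}$$
with unit vectors $\alpha_i\perp e$. Put $C_A=2C\sum_{i\ge1}|\lambda_i|$, where $C$ is the constant of Proposition 3.3 for $J=1$ and $e_1=e$.

Fix a basic ball $B$ and positive numbers $L,c_1,c_2,\delta$ with $c_1+C_A\delta<c_2$. Let $\mathcal B$ be the set of immersions $v$ of $\bar B$ which satisfy $|II_v(A)|>c_2$ on $\bar B$ and have a copy $u$ in $\ell^2$ of rank $L$ with
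$$|II_u(A)|\le c_1,\qquad|D^2u-(D^2u)_B|\le\delta\quad\text{a.e.}\tag{4.2}$$
We claim that $\mathcal B$ is nowhere dense.

If not, Remark 3.4 provides an admissible family satisfying (4.2), with $|II_{v_0}(A)|>c_2$ on $\bar B$. Let $\zeta=II_{v_0}(A)/|II_{v_0}(A)|$. Decreasing $\varepsilon$ and $\varepsilon'$, we may assume that $\langle\zeta,II_v(A)\rangle>c_2$ for all $v\in\mathcal O$.

Apply Proposition 3.3. By (2.1) and (4.2), $\omega_\alpha\le2\delta$ for every unit vector $\alpha$. Part (1) gives $|b_1|\le1+O(a)$. Parts (2) and (3), combined according to (4.1), give at almost every point of $P$
$$c_2<\langle\zeta,V(A)\rangle\le\langle b_1,W(A)\rangle+C_A\delta+O(a)\le c_1+C_A\delta+O(a).$$
This is false for small $a$, which proves the claim.

Let the numerical parameters be rational, and let $A$ range over the nonzero rational symmetric matrices. A generic $v$ has no restriction in any of the resulting sets $\mathcal B$.

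Suppose that (2) failed for such a $v$ at some point. We could take $A$ rational, and choose $c_1<c_2$ strictly between $|II_u(A)|$ and $|II_v(A)|$. We could then choose $\delta$ with $c_1+C_A\delta<c_2$. By continuity of $D^2u$ and $D^2v$, the restriction of $v$ to a small basic ball would lie in $\mathcal B$, a contradiction.

Suppose that (1) failed. There would be a rational vector $\xi$, a basic ball and rationals $c_1,c_2$ with
$$|II_u(\xi,\xi)|\le\kappa|Dv\,\xi|^2\le c_1<c_2<|II_v(\xi,\xi)|$$
almost everywhere on that ball, the last inequality holding on its closure. For $A=\xi\otimes\xi$ the sum in (4.1) is absent, so $C_A=0$ and we may take $\delta=2L$. The second condition in (4.2) is then automatic, and we again have a contradiction. □

Let $\kappa_v(x)$ denote the largest normal curvature of $v$ at $x$. The right side of the next formula depends only on the metric induced by $v$.

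**Corollary 4.2.** *For a generic $C^2$ immersion $v$ and every interior point $x$ of $M$,*
$$\frac1{\kappa_v(x)}=\sup\left\{r:\begin{array}{l}\text{for some neighborhood }U\text{ of }x,\ v|_U\text{ is realized in a}\\ \text{proximally smooth set of radius }r\text{ in a Hilbert space}\end{array}\right\},$$
*with the convention $1/0=\infty$. The supremum is approached by pieces of $v$ itself.*

**Proof.** By Proposition 2.3 and Theorem 4.1(1), every such $r$ satisfies $\kappa_v(x)\le1/r$.

Conversely, let $r<1/\kappa_v(x)$. By Taylor's formula, $v$ embeds some neighborhood $U'$ of $x$ so that (2.2) holds for all $p,p'\in v(U')$ and all normals $\nu$ at $p$. Let $X$ be the intersection of $v(U')$ with the closed ball of small radius $\rho\le r$ about $p_0=v(x)$. This is a compact manifold with boundary. Its proximal normals at $p$ have the form $\nu+\lambda(p-p_0)$, where $\lambda\ge0$, and $\lambda=0$ unless $|p-p_0|=\rho$. For $p'\in X$,
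$$\langle\nu+\lambda(p-p_0),p'-p\rangle\le\frac{|\nu|-\lambda r}{2r}|p'-p|^2\le\frac{|\nu+\lambda(p-p_0)|}{2r}|p'-p|^2 .$$
So $X$ is proximally smooth of radius $r$. □

**Remark 4.3.** The inequality in Theorem 4.1(2) can be strict, as one sees by rolling $R^N$ onto a cylinder in $R^{N+1}$. For the same reason, rigidity can only be expected when the ambient dimension is kept fixed.

## 5. Rigidity among proximally smooth surfaces

In this section $n=2$ and $N=3$, and all copies take values in $R^3$. After a local choice of unit normals $\nu_u$ and $\nu_v$, the forms $W=II_u$ and $V=II_v$ are real valued. Lemma 2.1 then says that $\det W=\det V$.

**Lemma 5.1.** *For a generic $v$, every copy on any open set satisfies, almost everywhere,*
$$|W(\xi,\xi)|\le|V(\xi,\xi)|\quad\forall\xi\in R^2.\tag{5.1}$$

**Proof.** Fix a basic ball $B$, a unit vector $\tau$, and numbers $L,c>0$. Let $\mathcal B$ be the set of immersions $v$ of $\bar B$ which satisfy $\det V\ne0$ and $|v_{\tau\tau}|<c$ on $\bar B$, and which have a copy $u$ of rank $L$ with $|(u_{\tau\tau})_B|\ge c$. We claim that $\mathcal B$ is nowhere dense.

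If not, Remark 3.4 provides an admissible family of such copies. Let $\zeta=\nu_{v_0}$. With $v_0$ suitably chosen and $\varepsilon,\varepsilon'$ small, there are constants $c'<c$ and $c''>0$ such that every $v\in\mathcal O$ satisfies
$$|v_{\tau\tau}|\le c',\qquad|\det V|\ge c'',\qquad z:=\langle\zeta,\nu_v\rangle\ge\tfrac12 .$$
In particular $s\ge c^2-c'^2>0$.

Choose unit vectors $\alpha_1,\alpha_2$ so that $\tau,\alpha_1,\alpha_2$ are pairwise independent, and choose unit vectors $e_j\perp\alpha_j$. Apply Proposition 3.3 with $J=2$ and $a^3<s/2$. In what follows, $K$ and the implied constants do not depend on $a$.

Let $\alpha$ be $\alpha_1$ or $\alpha_2$. The $F_k$ are uniformly bounded, and by (2.1) they are parallel to $\nu_u$ up to $o(1)$. So (3.5) gives
$$|W_{\tau\tau}||F_{\alpha\alpha}|\le K(|F_{\tau\tau}|+|F_{\tau\alpha}|+a)+o(1).$$
On $P$ we have $W_{\tau\tau}^2\ge q_u>s/2$. Squaring and using parts (1) and (3) of Proposition 3.3, we find $\omega_\alpha^2\le K(a^2+a\,\omega_\alpha)$, and so $\omega_\alpha=O(a)$.

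Parts (2) and (3) now read
$$b_jW_{\tau\tau}=zV_{\tau\tau}+O(a),\qquad b_jW_{\alpha_j\alpha_j}=zV_{\alpha_j\alpha_j}+O(a).$$
Eliminating $b_j$, we see that the quadratic form $V_{\tau\tau}W-W_{\tau\tau}V$ is $O(a)$ at $\alpha_1$ and at $\alpha_2$. It vanishes at $\tau$. A binary quadratic form is determined by its values in three pairwise independent directions, so
$$V_{\tau\tau}W=W_{\tau\tau}V+O(a).$$
Take determinants and use $\det W=\det V$. The result is $q_u\det V=O(a)$ on $P$. For small $a$ this contradicts $|q_u\det V|\ge sc''/2$, and the claim is proved.

Let $\tau$ run through a countable dense set, and let $L$ and $c$ be rational. For a generic $v$ and any copy $u$, we conclude that
$$|(u_{\tau\tau})_B|\le\max_{\bar B}|v_{\tau\tau}|$$
whenever $\bar B$ lies in the domain of $u$ and in $\{\det V\ne0\}$. By Lebesgue's differentiation theorem and Lemma 2.1, (5.1) holds almost everywhere on $\{\det V\ne0\}$.

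Finally, the measure of $\bar B\cap\{\det V=0\}$ is an upper semicontinuous function of $v$. By (T) it vanishes on a dense set. Hence it vanishes for a generic $v$. □

**Lemma 5.2.** *There is a dense set of smooth immersions $v$ of $\bar B$ for which every copy on $B$ satisfying* (5.1) *is trivial.*

**Proof.** Consider the vector fields $\Xi_l=V_{2l}\partial_1-V_{1l}\partial_2$ for $l=1,2$, and the closed set
$$\Gamma=\{\det V=\Xi_1\det V=\Xi_2\det V=0\}.$$
The corresponding set of 3–jets has codimension at least $2$. Indeed, the condition $V=0$ has codimension $3$. If $V$ has rank one, the $\Xi_l$ span its kernel $R\xi$. In that case $\partial_\xi\det V$ is a nonzero multiple of $\langle v_{\xi\xi\xi},\nu_v\rangle$, plus terms depending only on the 2–jet, so its vanishing is one further condition. By (T), we may therefore take $v$ with $\{\det V=0\}$ null and $\Gamma$ countable.

Where $\det V\ne0$, the conditions (5.1) and $\det W=\det V$ force $W=\pm V$. If $V$ is definite, the eigenvalues of $W$ relative to $V$ lie in $[-1,1]$ and have product $1$. If $V$ is indefinite, $W$ vanishes on both null lines of $V$, and so is a multiple of $V$ with the same determinant. Thus $W=\sigma V$ almost everywhere, with $\sigma=\pm1$ measurable.

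The metric is smooth, and $W$ satisfies the Codazzi equations in the sense of distributions. (Pair the identity $\partial_1\partial_2\nu_u=\partial_2\partial_1\nu_u$ with the Lipschitz fields $\partial_lu$.) The smooth form $V$ satisfies the same equations. It follows that $\Xi_1\sigma=\Xi_2\sigma=0$.

Hence $\sigma$ is locally constant where $\det V\ne0$. Near a point of $\{\det V=0\}\setminus\Gamma$, the set $\{\det V=0\}$ is a smooth curve transversal to some $\Xi_l$, so $\sigma$ has the same value on both sides of it. Since $B\setminus\Gamma$ is connected, $\sigma$ is constant. Reversing $\nu_u$ if necessary, we have $W=V$.

Define a Lipschitz field $R$ of orthogonal matrices by $R\,\partial_iv=\partial_iu$ and $R\nu_v=\nu_u$. The Gauss and Weingarten formulas give $DR=0$ almost everywhere. So $R$ is constant and $u$ is trivial. □

We come to the main result.

**Theorem 5.3.** *Let $M$ be a compact surface. For a generic $C^2$ immersion $v:M\to R^3$, the following hold for every connected open set $U\subseteq M$:*

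(1) *Every locally $C^{1,1}$ map $u:U\to R^3$ inducing the same metric as $v$ is the composition of $v$ with a Euclidean motion.*

(2) *The same is true of every map which realizes $v|_U$ in a proximally smooth subset of $R^3$.*

**Proof.** For a basic ball $B$ and an integer $j\ge1$, consider the immersions $v$ of $\bar B$ having a copy which satisfies (5.1) and lies at uniform distance at least $1/j$ from every trivial copy. Under (5.1), $D^2u$ is bounded in terms of $D^2v$. So by Lemma 2.2 this set of immersions is closed in the $C^2$ topology. By Lemma 5.2 it is nowhere dense.

Combining this with Lemma 5.1, we see that for a generic $v$, every copy on $U$ is trivial on each basic ball whose closure lies in $U$. Moreover $\det V\ne0$ on a dense set, so no open piece of $v$ is planar. The motions attached to overlapping balls therefore coincide, and (1) follows by connectedness. Part (2) follows from (1) and Proposition 2.3. □

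Embeddings form an open subset of the immersions, so the theorem applies to generic embedded closed surfaces of each genus. It also has a consequence for smooth surfaces.

**Corollary 5.4.** *Let $M$ be a closed connected surface, and let $\kappa,\eta>0$. Consider the $C^2$ immersions $v:M\to R^3$ such that every copy $M\to R^3$ with normal curvatures at most $\kappa$ is at uniform distance less than $\eta$ from a trivial copy. They form an open dense set in the $C^2$ topology. In particular, every $C^2$ immersion is a $C^2$ limit of $C^\infty$ immersions with this property.*

**Proof.** The curvature bound and Lemma 2.1 bound the second derivatives of the copies. By the Arzelà–Ascoli theorem, the complement of the set in question is closed. The set is dense by Theorem 5.3. □

## 6. Higher dimension and codimension

Call a point *nondegenerate* for $v$ if the values of $II_v$ span the normal space there. For smooth maps the next lemma is classical. To avoid third derivatives we adapt the usual proof of Korn's inequality.

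On a ball $B_r$, let $\|\cdot\|$ be the $L^2$ norm, and let $\|\cdot\|_{-1}$ be the norm dual to $\|\nabla\varphi\|$ on $C_c^\infty(B_r)$. Then $\|\partial_if\|_{-1}\le\|f\|$ and $\|f\|_{-1}\le Cr\|f\|$. The inequality of Nečas [16] states that $\|f\|\le C\|\nabla f\|_{-1}$ when $f$ has mean zero. By scaling, $C$ is independent of $r$.

**Lemma 6.1.** *Let $u$ and $v$ be $C^2$ immersions in $R^N$ near a nondegenerate point $x_0$ of $v$. Suppose that $Du=R\,Dv$ and $D^2u=R\,D^2v$, where $R$ is a continuous field of orthogonal matrices. Then $R$ is constant near $x_0$.*

**Proof.** Put $p_j=\partial_jv(x_0)$ and $p_{jl}=\partial_j\partial_lv(x_0)$. These vectors span $R^N$. We first check that the linear map
$$(\Omega_1,\dots,\Omega_n)\mapsto(\Omega_ip_j,\ \Omega_ip_{jl}-\Omega_jp_{il})_{i,j,l}\tag{6.1}$$
is injective on $n$–tuples of skew matrices. On its kernel, the array $\langle\Omega_ip_{jl},p_{hm}\rangle$ is symmetric in $i,j,l$, and it changes sign when the pairs $(j,l)$ and $(h,m)$ are exchanged. It is therefore also symmetric in $i,h,m$, hence in all five indices, and so it vanishes. Together with $\Omega_ip_j=0$ and skewness, this gives $\Omega_i=0$.

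Now work on the ball $B_r$ about $x_0$, with $o(1)$ referring to $r\downarrow0$. Let $R_1$ be the orthogonal factor in the polar decomposition of the mean of $R$. Put $Y=R_1^TR-I$, and let $\Omega$ be the skew part of $Y$. Then $\Omega$ has mean zero, $\sup|Y|=o(1)$, and $Y+Y^T=-Y^TY$. Hence $|Y-\Omega|\le o(1)|Y|$.

For $w=R_1^Tu-v$ we have
$$\partial_jw=Y\partial_jv=\Omega p_j+\rho_j,\qquad\partial_j\partial_lw=Y\partial_j\partial_lv=\Omega p_{jl}+\rho_{jl},$$
where the remainders are bounded pointwise by $o(1)|Y|$. Differentiating in the sense of distributions,
$$(\partial_i\Omega)p_j=Y\partial_i\partial_jv-\partial_i\rho_j,\qquad(\partial_i\Omega)p_{jl}-(\partial_j\Omega)p_{il}=\partial_j\rho_{il}-\partial_i\rho_{jl}.$$
The right sides have $\|\cdot\|_{-1}$ norm at most $o(1)\|Y\|$. Since (6.1) has a left inverse, $\|\nabla\Omega\|_{-1}\le o(1)\|Y\|$. The inequality of Nečas now yields $\|Y\|\le o(1)\|Y\|$. So $Y=0$ for small $r$. □

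**Theorem 6.2.** *Let $n\ge2$ and $n<N<n(n+3)/2$. For a generic $C^2$ immersion $v:M\to R^N$, every $C^2$ copy $u:U\to R^N$ on a connected open set $U$ is trivial.*

**Proof.** Let $v$ satisfy Theorem 4.1, and let $u$ be such a copy. Regard $II_u$ and $II_v$ as linear maps on the symmetric matrices. Theorem 4.1(2) gives $\ker II_u\subseteq\ker II_v$. At a nondegenerate point $II_v$ has rank $N-n$, while $II_u$ has rank at most $N-n$. So the two kernels coincide there. They are nonzero, since $N-n<n(n+1)/2$.

On the nondegenerate set we may therefore define a continuous matrix field $R$ by
$$R\,Dv=Du,\qquad R\,II_v=II_u .$$
It maps tangent space isometrically onto tangent space, and normal space onto normal space. By Theorem 4.1(2), $|R\zeta|\ge|\zeta|$ for normal vectors $\zeta$.

**Claim 6.3.** *If $v$ is generic, then also $|R\zeta|\le|\zeta|$ for normal vectors $\zeta$.*

To prove the claim, fix a basic ball $B$, positive numbers $L,\Lambda,\delta$, a unit vector $e$, a matrix $R_0$, and a vector $\zeta$ with $|\zeta|\le1$. Let $\mathcal V$ be the open set of immersions $v$ of $\bar B$ such that, at every point of $\bar B$:

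- $v$ is nondegenerate;
- some $A\in\ker II_v$ satisfies $e\cdot Ae=1$ and $|A|<\Lambda$;
- $|R_0\zeta^\perp|>1+40\Lambda\delta$.

Let $\mathcal B$ consist of those $v\in\mathcal V$ which have a copy $u$ in $R^N$ of rank $L$ with $II_u=R\,II_v$, for some matrix field $R$ satisfying $|R-R_0|\le\delta$. We show that $\mathcal B$ is nowhere dense.

Otherwise $\mathcal B$ is dense in a nonempty open subset of $\mathcal V$. Take a smooth $v_0$ there. By a partition of unity, there is a continuous field $A_0$ with
$$II_{v_0}(A_0)=0,\qquad e\cdot A_0e=1,\qquad|A_0|<\Lambda .$$
Choose $\varepsilon<\min(1,16\Lambda\delta)$ small, and then $\varepsilon'$ small. We can arrange that $\mathcal O$ lies in that open subset, and that $|II_v-II_{v_0}|\le2\varepsilon$ for all $C^2$ maps $v$ obeying the inequalities which define $\mathcal O$.

If such a $v$ belongs to $\mathcal B$, its copy satisfies
$$|II_u(A_0)-R_0\,II_v(A_0)|\le2\Lambda\delta\varepsilon\quad\text{a.e.},\tag{6.2}$$
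because the left side equals $|(R-R_0)II_v(A_0)|$. Condition (6.2) is preserved under weak convergence of $II_u$ and $II_v$. By density and Lemma 2.2, the copies in $R^N$ of rank $L$ satisfying (6.2) form an admissible family.

Apply Proposition 3.3 with $J=1$, $\tau=e_1=e$ and $a=\varepsilon/4$. Part (1) gives $|b_1|^2\le1+\varepsilon$ on $P$. From (6.2),
$$|F_k(A_0)-R_0E_k(A_0)|\le4\Lambda\delta\varepsilon .$$
Multiply by $2c_{1,k}$ and pass to the limit. By (3.4), $a|b_1-R_0\zeta^\perp|\le8\Lambda\delta\varepsilon$. Hence, on $P$,
$$|R_0\zeta^\perp|\le1+\varepsilon/2+32\Lambda\delta<1+40\Lambda\delta .$$
This contradicts $\mathcal O\subseteq\mathcal V$. So $\mathcal B$ is nowhere dense.

Let all the parameters run through countable dense sets, and let $v$ have no restriction in any of the resulting sets $\mathcal B$. Suppose that $R(x)$ lengthened some normal vector at a nondegenerate point $x$. Since $\ker II_v(x)\ne\{0\}$, we could choose $e$ and $\Lambda$ as required at $x$. We could next choose $\zeta$ with $|R(x)\zeta^\perp|>1$, then $\delta$ small, then $R_0$ within $\delta/2$ of $R(x)$. The restriction of $v$ to a small basic ball about $x$ would then lie in some $\mathcal B$. This contradiction proves the claim.

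Thus $R$ is orthogonal. The tangential parts of the Hessians have the same coefficients, so $D^2u=R\,D^2v$. By Lemma 6.1, $u$ is trivial near each nondegenerate point. The motion involved is unique, because a neighborhood of such a point spans $R^N$ affinely. So the motion is constant on each component of the nondegenerate part of $U$.

It remains to cross the degenerate set. The degenerate jets have codimension
$$\frac{n(n+1)}2-(N-n)+1\ge2 .$$
Given basic balls $B_1,B_2\subseteq B$, consider the immersions for which some path of nondegenerate points joins $B_1$ to $B_2$ within $B$. They form an open set, which is dense by (T). Consequently, for a generic $v$, the nondegenerate part of each basic ball is connected and dense in that ball.

By continuity, $u$ is trivial on every basic ball contained in $U$. The motions attached to overlapping balls agree, and $U$ is connected. This completes the proof. □

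**Remark 6.4.** Two cases are left open. We do not know whether Theorem 6.2 holds when $N=n(n+3)/2$. Nor do we know whether it extends to all $C^{1,1}$ copies throughout its range, as it does for surfaces in $R^3$ by Theorem 5.3.
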